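# Combinatorial Multi-Armed Bandit with Rationed Optimism: Sharp Regret Bounds for Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combinatorial multi-armed bandit (CMAB) model of Chen, Wang, Yuan and Wang, which has nonlinear rewards, probabilistically triggered arms and an $(\alpha,\beta)$-approximation oracle. We give an algorithm that makes one oracle call and two evaluations of the reward function per round. Under the two original assumptions on the reward, its coefficient of $\ln n$ in the regret is smaller than that of their main theorem on every instance, and the ratio can be unbounded. The algorithm also improves the bounds later obtained under finer smoothness conditions. For independent arms and triggering-probability-modulated smoothness with constant $B$, the coefficient can be made arbitrarily close to $\sum_i B^2/(2\Delta^i_{\min})$. This matches the Lai–Robbins lower bound in the worst case, including the constant. With super arms that trigger up to $K$ arms, earlier finite-time bounds lose a factor $K$ for a general approximation oracle and a factor $\log K$ for an exact one. For arbitrarily dependent arms we remove the factor $\log K$ from the bounds under variance-modulated smoothness. Our bounds hold at every horizon and have no exponential additive term.

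**Keywords:** combinatorial multi-armed bandit, probabilistically triggered arms, approximation oracle, distribution-dependent regret, influence maximization.

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among $m$ arms with unknown means. Its regret is the reward lost relative to the best arm. For outcomes in $[0,1]$, an arm with gap $\Delta$ need cost only about $\ln n/(2\Delta)$ over $n$ rounds, and in general it cannot cost less [13].

Many applications require choosing several arms together. An advertiser selects a set of web pages and earns the number of distinct users who click. A marketer selects seeds in a social network and observes only the edges that the resulting cascade reaches. The rewards are nonlinear, the set of observed arms may be random, and the offline problem is NP-hard. We ask whether these features must raise the cost of an arm above $\ln n/(2\Delta)$.

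Chen, Wang, Yuan and Wang [3] introduced a model that covers such problems and analyzed the CUCB algorithm in it. In the notation of Section 2, the leading term of their main theorem is

$$
\sum_i\Big(\ell_n(\Delta^i_{\min},p_i)\,\Delta^i_{\min}+\int_{\Delta^i_{\min}}^{\Delta^i_{\max}}\ell_n(x,p_i)\,dx\Big).\tag{1}
$$

Here $\ell_n(x,1)=6\ln n/f^{-1}(x)^2$, and $\ell_n(x,p)=\max\{12/f^{-1}(x)^2,\,24\}\ln n/p$ for $p<1$. Later work refined their smoothness assumption to the TPM condition [20] and the TPVM condition [14]. The table compares coefficients of $\ln n$. Our entries hold up to a factor that can be taken arbitrarily close to $1$.

| Setting | Earlier bound | This paper |
|---|---|---|
| Bounded smoothness, any dependence | Expression (1) [3] | $\sum_i\max_S \frac{\Delta_S}{p_i^S f^{-1}(\Delta_S)^2}$ |
| TPVM, any dependence (terms in $B_v$) | $O\big(\log K\sum_i \frac{B_v^2}{\Delta^i_{\min}}\big)$ [14, 15] | $\sum_i\frac{16B_v^2}{\Delta^i_{\min}}$ |
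| TPM, independent arms, approximation oracle | $O\big(K\sum_i \frac{B^2}{\Delta^i_{\min}}\big)$ [20] | $\sum_i\frac{B^2}{2\Delta^i_{\min}}$ |
| TPM, independent arms, exact oracle | $O\big(\log K\sum_i \frac{B^2}{\Delta^i_{\min}}\big)$ [17] | $\sum_i\frac{B^2}{2\Delta^i_{\min}}$ |

CUCB pays for being optimistic about every arm in almost every round. Our algorithm instead remembers an *incumbent* super arm whose reward it has certified from below. It follows the oracle only when the oracle's proposal might beat that certificate. Optimism is then needed only often enough to find a good incumbent, so it can be rationed. We give one rationing rule for dependent arms and a more economical one for independent arms.

Our contributions are (a) a general regret bound that improves the leading term (1) under the same assumptions on arms and rewards, (b) the removal of $\log K$ under TPVM, and (c) the worst-case optimal coefficient for independent arms under TPM, with any approximation oracle. We use one resource that CUCB does not: the learner evaluates the reward function at given mean vectors, exactly or by simulation.

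**Related work.** Kveton et al. [12] showed that a factor $K$ is necessary for linear rewards with dependent arms. Wang and Chen [20] extended their upper bound to triggered arms. Merlis and Mannor [16] and Liu et al. [14] replaced $K$ by logarithmic factors under variance-modulated conditions. The SESCB algorithm of [14] removes the logarithm under such a condition, but it needs independent arms, no triggering, and a different offline problem.

For independent arms, ESCB [4, 7] loses only $\log K$ under the analysis of [14], but maximizing its index is hard in general. Combinatorial Thompson sampling [21, 18, 17] has the same loss. It needs an exact or specially structured oracle, has an exponential additive term, and can suffer linear regret with a general approximation oracle [21]. Zhang and Combes [23] obtained the coefficient $O(m\log K/\Delta_{\min})$ with a polynomial additive term, for linear rewards and an exact oracle.

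Algorithms that solve the Graves–Lai exploration program [5, 6] are asymptotically instance-optimal where they apply. We do not improve their coefficient, but they need much more than an approximation oracle. Nor do we improve the recent distribution-independent bounds of [22, 10, 24].

Several of our ingredients have precedents. Comparing an optimistic challenger with a leader goes back to Lai and Robbins [13]. That occasional optimism suffices is central to the analysis of Thompson sampling [2, 1], and [23] uses a polynomially small fraction of optimistic rounds. Bonuses that grow with elapsed time [19] and discounted counts [8] come from nonstationary problems. Our proof exchanges triggering probabilities for triggering indicators as in [15], and discards well-sampled arms as in the reverse amortization of [20]. To our knowledge, the two rationing rules and their analyses are new.

**Paper organization.** Section 2 recalls the model. Section 3 presents the algorithm, its regret bounds and their proofs. Section 4 treats the three applications of [3], and Section 5 concludes.

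## 2 General CMAB Framework

There are $m$ base arms with unknown mean vector $\mu\in[0,1]^m$ and a finite family $\mathcal S$ of super arms. In round $t$ the learner plays $S_t\in\mathcal S$. A random set $\tau_t\subseteq[m]$ is triggered, and each triggered arm reveals an outcome in $[0,1]$.

Let $\mathcal F_t$ be the history through round $t$. Let $\mathcal G_t$ be $\mathcal F_{t-1}$ together with the randomness used to choose $S_t$. Given $\mathcal G_t$, arm $i$ is triggered with an unknown probability $p_i^{S_t}$. Given also that it is triggered, its outcome has mean $\mu_i$. This last requirement is implicit in [3] and explicit in [20]. For every nonnegative $\mathcal G_t$-measurable $\phi$ we have

$$
\mathbb E\big[p_i^{S_t}\phi\big]=\mathbb E\big[\mathbb I\{i\in\tau_t\}\,\phi\big].\tag{2}
$$

Outcomes within a round may be dependent. Write $X_{i,l}$ for the outcome of arm $i$ in its $l$-th trial. We say that the *arms are independent* if the whole array $(X_{i,l})_{i\in[m],\,l\ge1}$ is mutually independent, with $\mathbb E X_{i,l}=\mu_i$. This covers independent outcomes revealed one at a time, with each triggering decision based on the outcomes already revealed.

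Let $\tilde S=\{i:p_i^S>0\}$. Let $p_i$ be the smallest positive value of $p_i^S$, and let $p^*=\min_i p_i$. Let $K\in[m]$ be a known upper bound on $\max_S|\tilde S|$. The expected reward of $S$ under mean vector $\nu$ is $r_\nu(S)\ge0$, and $\mathrm{opt}_\nu=\max_S r_\nu(S)$.

**Definition 1 (Assumptions on the reward [3]).**

- *Monotonicity.* If $\nu\le\nu'$ coordinatewise, then $r_\nu(S)\le r_{\nu'}(S)$ for all $S$.
- *Bounded smoothness.* There is an increasing bijection $f$ of $[0,\infty)$ such that $|r_\nu(S)-r_{\nu'}(S)|\le f(\max_{i\in\tilde S}|\nu_i-\nu_i'|)$ for all $S,\nu,\nu'$.

We assume both throughout. The next two conditions are assumed only where they are named.

**Definition 2 (Modulated smoothness).**

- *TPM* [20]. For all $S$ and $\nu$, $\;|r_\nu(S)-r_\mu(S)|\le B\sum_i p_i^S|\nu_i-\mu_i|$.
- *TPVM*, in the weakest form of [14]. We have $\mu\in(0,1)^m$, and for all $S$ and all $\zeta,\zeta'\ge0$ with $\nu=\mu+\zeta+\zeta'\in[0,1]^m$,
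$$
r_\nu(S)-r_\mu(S)\le B_v\Big(\sum_i \frac{p_i^S\zeta_i^2}{\mu_i(1-\mu_i)}\Big)^{1/2}+B_1\sum_i p_i^S\zeta_i'.
$$

**Definition 3 (Offline access).** On input $\nu$, an *$(\alpha,\beta)$-approximation oracle* returns a super arm $S$. Whatever the past, it *succeeds* with probability at least $\beta>0$, meaning that $r_\nu(S)\ge\alpha\,\mathrm{opt}_\nu$. The learner can also evaluate $r_\nu(S)$ for a given $\nu$ and $S$.

Section 3.2 shows that approximate evaluation suffices.

**Definition 4 (Gaps and regret).** Let $\Delta_S=\max\{0,\alpha\,\mathrm{opt}_\mu-r_\mu(S)\}$, and call $S$ *bad* if $\Delta_S>0$. The regret is

$$
Reg(n)=\mathbb E\sum_{t=1}^n\Delta_{S_t}.
$$

Let $\mathcal S_i$ be the set of bad $S$ with $i\in\tilde S$. The smallest and largest gaps are $\Delta^i_{\min},\Delta^i_{\max}$ over $\mathcal S_i$, and $\Delta_{\min},\Delta_{\max}$ over all bad super arms.

We assume that some super arm is bad. Sums involving gaps omit arms with $\mathcal S_i=\emptyset$. The quantity $Reg(n)$ bounds the $(\alpha,\beta)$-approximation regret of [3] from above, since its benchmark is $\alpha\,\mathrm{opt}_\mu$ rather than $\alpha\beta\,\mathrm{opt}_\mu$.

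We measure distances between means by the metric

$$
d(x,x')=\max\big\{\sqrt2\,|x-x'|,\ |\sqrt x-\sqrt{x'}|,\ |\sqrt{1-x}-\sqrt{1-x'}|\big\}.
$$

It is at most $\sqrt2$, and its balls are intervals with explicit endpoints. Pinsker's inequality and the Hellinger lower bound on relative entropy give $d(x,x')^2\le\mathrm{kl}(x,x')$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

## 3 Rationed CUCB Algorithm for CMAB

The algorithm has a parameter $\varepsilon\in(0,1]$. Put

$$
q=1+\varepsilon,\qquad \rho=\frac\varepsilon q=1-\frac1q,\qquad a=\frac6\varepsilon\ln(4m),\qquad \gamma=\frac{\varepsilon}{2K},\qquad b_j=\Big\lceil \frac{q^j}\varepsilon\Big\rceil\quad(j\ge0).
$$

Then $b_{j+1}\le q^2b_j$ and $2b_0\le a$. Throughout, $C$ denotes a constant that depends only on $\varepsilon$ and may change from line to line.

The outcomes of each arm are cut into consecutive *blocks* of sizes $b_1,b_2,\dots$. Block $(i,j)$ has empirical mean $\hat\mu_{i,j}$. It *opens* in round $\sigma_{i,j}$, the round after block $(i,j-1)$ is completed. We set $\sigma_{i,0}=\sigma_{i,1}=1$, and $\sigma_{i,j}=\infty$ if the block never opens.

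Let $j_{i,t}$ be the number of blocks of arm $i$ completed before round $t$. While $j_{i,t}=j$, arm $i$ is triggered at most $b_{j+1}\le q^2b_j$ times. Only the last completed block is used for estimation. For $z\ge0$ and $j=j_{i,t}$, define

$$
I_{i,t}(z)=\{x\in[0,1]:\ b_j\,d(\hat\mu_{i,j},x)^2\le a+j+z\}.
$$

For $j=0$ this is $[0,1]$ whatever $\hat\mu_{i,0}$ is, so in the analysis we take $\hat\mu_{i,0}=\mu_i$.

> **Algorithm 1: Rationed CUCB.** In round $t=1,2,\dots$:
>
> 1. Choose *boosts* $z_{i,t}\ge0$ by Rule A or Rule B.
> 2. For each $i$, set $\bar\mu_{i,t}=\max I_{i,t}(z_{i,t})$ and $\underline\mu_{i,t}=\min I_{i,t}(2\rho^{-2}\ln t)$.
> 3. Set $\theta_t=\max\{v_u:t^\rho\le u<t\}$, with $\max\emptyset=-\infty$. The *incumbent* $H_t$ is $S_u$ for a maximizing $u$.
> 4. Set $A_t=\mathrm{Oracle}(\bar\mu_t)$. If $r_{\bar\mu_t}(A_t)\ge\theta_t$, let $S_t=A_t$. Otherwise *fall back* to $S_t=H_t$.
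> 5. Store $v_t=r_{\underline\mu_t}(S_t)$, play $S_t$, and update the blocks.

**Rule A (any dependence).** Set
$$
z_{i,t}=q^2\ln\frac{t+1}{\sigma_{i,j}},\qquad j=j_{i,t}.
$$

**Rule B (independent arms).** Let $N_{i,t}$ be the discounted count of the open block of arm $i$:
$$
N_{i,t}=\sum_{u=\sigma_{i,j+1}}^{t-1}(u/t)^\gamma\,\mathbb I\{i\in\tau_u\},\qquad j=j_{i,t}.
$$
Draw fresh independent integers $g_1,\dots,g_m\ge0$ with $\Pr[g_i=k]=(1-\frac1{2m})(2m)^{-k}$. If
$$
\sum_i N_{i,t}\,\frac{a\,g_i}{b_{j_{i,t}}}\le\frac{q^4}\gamma,\tag{3}
$$
set $z_{i,t}=ag_i$ for all $i$. Otherwise set all boosts to $0$.

Rule A boosts an estimate according to its age, so the boosts spent on one arm telescope. Rule B guesses which arms are underestimated, subject to one budget shared by all arms. Neither rule uses $n$, $\alpha$, $\beta$, the gaps, the triggering probabilities or any smoothness parameter.

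The regret bound needs two definitions. The first determines its leading term.

**Definition 5 (Admissible prices).** For $c\in[0,\infty)^m$ and $s\in\{1,2\}$, let $\|y\|_{S,s}$ be the $\ell_s$ norm of the vector $\big(\sqrt{c_ip_i^S}\,y_i\big)_{i\in[m]}$. For $\eta\in(0,1)$, call $c$ *$(s,\eta)$-admissible* if, for every bad $S$ and every $\nu\ge\mu$,

$$
r_\nu(S)-r_\mu(S)\ge(1-\eta)\Delta_S\quad\Longrightarrow\quad\big\|(d(\mu_i,\nu_i))_i\big\|_{S,s}^2\ge\Delta_S .
$$

The second determines a term that does not depend on $n$.

**Definition 6 (Search cost).** Let $\delta:(0,\infty)\to(0,1]$ be nondecreasing and such that, for all $S$, $\nu$ and $h$,

$$
\sum_i p_i^S d(\mu_i,\nu_i)^2\le\delta(h)^2\quad\Longrightarrow\quad|r_\nu(S)-r_\mu(S)|\le h/2 .
$$

Put $W(h)=m/(\beta\,\delta(h)^2)$, $\;Q(h)=W(h)\ln^2(4W(h))$, and

$$
R_\eta=\Delta_{\min}\,Q(\eta\Delta_{\min})+\int_{\Delta_{\min}}^{\Delta_{\max}}Q(\eta x)\,dx .
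$$

Bounded smoothness always allows $\delta(h)=\min\{1,\sqrt{p^*}f^{-1}(h/2)\}$. Under TPM, Cauchy–Schwarz allows $\delta(h)=\min\{1,h/(2B\sqrt K)\}$, which does not involve $p^*$.

**Theorem 1.** *Let $\eta\in(0,1)$ and $c\in[0,\infty)^m$. Put $\Gamma=\sum_ic_i$ and $\lambda_n=\ln(4m)+\ln\big(1+\Gamma\ln(en)/\Delta_{\min}\big)$. The following hold for every $n\ge1$.*

*(a) If $c$ is $(2,\eta)$-admissible, Algorithm 1 with Rule A satisfies*
$$
Reg(n)\le 2(1+\varepsilon)^7\,\Gamma\ln n+C\big(\Gamma\lambda_n^2+R_\eta\big).
$$

*(b) If the arms are independent and $c$ is $(1,\eta)$-admissible, Algorithm 1 with Rule B satisfies*
$$
Reg(n)\le (1+\varepsilon)^8\,\Gamma\ln n+C\big(K\Gamma\lambda_n^2+R_\eta\big).
$$

The algorithm does not depend on $c$ or $\eta$, so the theorem holds for all admissible choices at once. Particular choices give explicit bounds.

**Theorem 2.** *Under each assumption below, $\limsup_{n\to\infty}Reg(n)/\ln n$ is at most $(1+\varepsilon)^8$ times the corresponding entry.*

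| Assumption | Rule A, any dependence | Rule B, independent arms |
|---|---|---|
| Bounded smoothness | $\sum_i\max_{S\in\mathcal S_i}\frac{\Delta_S}{p_i^Sf^{-1}(\Delta_S)^2}$ | $\sum_i\max_{S\in\mathcal S_i}\frac{\Delta_S}{2p_i^Sf^{-1}(\Delta_S)^2}$ |
| TPM | $\sum_i\frac{KB^2}{\Delta^i_{\min}}$ | $\sum_i\max_{S\in\mathcal S_i}\frac{p_i^SB^2}{2\Delta_S}$ |
| TPVM | $\sum_i\big(\frac{16B_v^2}{\Delta^i_{\min}}+4B_1\big)$ | $\sum_i\big(\frac{8B_v^2}{\Delta^i_{\min}}+2B_1\big)$ |

*Moreover, under TPM with independent arms, Rule B satisfies, for every $n$,*

$$
Reg(n)\le(1+\varepsilon)^{10}\sum_i\frac{B^2\ln n}{2\Delta^i_{\min}}+C\,\frac m\beta\Big(\frac{KB^2}{\Delta_{\min}}+\Delta_{\max}\Big)\ln^2\!\Big(\frac{4m}\beta\Big(1+\frac B{\Delta_{\min}}\Big)\ln(en)\Big).\tag{4}
$$

### 3.1 Proof of the Theorems

#### 3.1.1 Proof of Theorem 1

We first show that optimistic rounds occur often enough (Lemma 2), so that the incumbent becomes good (Lemma 3). After that, a bad super arm is played only because of estimation error or boosts, and Lemma 4 bounds the total cost of the boosts. Whenever Rule B is discussed, the arms are assumed independent.

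**Definition 7 (Deviation and excess).** For a completed block, let
$$
\xi_{i,j}=b_j\,d(\hat\mu_{i,j},\mu_i)^2,\qquad Y_{i,j}=\max\{0,\ \xi_{i,j}-a-j\}.
$$
Both are $0$ if $j=0$ or if the block is never completed.

Thus $\mu_i\in I_{i,t}(z)$ if and only if $z\ge Y_{i,j_{i,t}}$. We use two standard tail bounds.

**Fact 1 (Chernoff–Hoeffding bound [9]).** *For $j\ge1$ and $x\ge0$, on the event $\sigma_{i,j}<\infty$ we have $\Pr[\xi_{i,j}>x\mid\mathcal F_{\sigma_{i,j}-1}]\le2e^{-x}$.*

Hoeffding's proof applies here. The round $\sigma_{i,j}-1$ is a stopping time. After it, the product of $e^{\lambda X}/(1-\mu_i+\mu_ie^\lambda)$ over the revealed outcomes $X$ of the block is a supermartingale, for each real $\lambda$. This gives the relative entropy bound on each tail, and $d^2\le\mathrm{kl}$.

**Fact 2.** *Let $(\mathcal H_u)$ be a filtration, and let $V_u\in[0,1]$ be $\mathcal H_{u+1}$-measurable. Over any fixed finite range of $u$, with probability at least $1-e^{-x}$ we have $\sum_u\mathbb E[V_u\mid\mathcal H_u]\le2\sum_uV_u+2x$.*

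This follows from $\mathbb E[e^{-V_u}\mid\mathcal H_u]\le\exp(-\mathbb E[V_u\mid\mathcal H_u]/2)$ and Markov's inequality.

**Definition 8 (Nice run).** Let $\mathcal N_t$ be the event that $\xi_{i,j}\le a+j+2\ln t$ for all blocks completed before round $t$, and that $z_{i,u}\le a+(36/\varepsilon)\ln t$ for all $i$ and all $u\le t$.

**Lemma 1 (Properties of a nice run).** *We have $\Pr[\neg\mathcal N_t]\le2/t^2$. On $\mathcal N_t$ the following hold, with $L_t=C\ln(4mt)$.*

*(i) If $t^\rho\le u\le t$ and $H_u$ is defined, then $r_\mu(H_u)\ge\theta_u$.*

*(ii) For all $i$ and $u\le t$, both $d(\mu_i,\bar\mu_{i,u})^2$ and $d(\mu_i,\underline\mu_{i,u})^2$ are at most $L_t/b_{j_{i,u}}$.*

*Proof.* By Fact 1, the condition on $\xi$ fails with probability at most $\sum_i\sum_{j\ge1}2e^{-a-j}t^{-2}\le t^{-2}$.

The condition on $z$ always holds under Rule A. Under Rule B, put $x=1+3\ln t/\ln(2m)$, so that $ax\le a+(36/\varepsilon)\ln t$. The probability that one of the $mt$ draws is at least $x$ is at most $mt(2m)^{-x}\le t^{-2}$.

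For (i), we have $\theta_u=r_{\underline\mu_{u'}}(H_u)$ for some $u'$ with $t^{\rho^2}\le u'<t$. Since $2\rho^{-2}\ln u'\ge2\ln t$, the event $\mathcal N_t$ gives $\underline\mu_{u'}\le\mu$. Monotonicity finishes the argument.

Part (ii) follows from the triangle inequality through $\hat\mu_{i,j}$, together with $j_{i,u}\le\log_qt$. ∎

The next lemma is the main step. Let $\pi_u=\Pr[\bar\mu_u\ge\mu\mid\mathcal F_{u-1}]$.

**Lemma 2 (Frequency of optimism).** *Under either rule there is a random variable $U\ge1$ with $\mathbb E\,U^q\le2$ such that, almost surely, for all $t$,*
$$
\sum_{u<t}\pi_u\ge\frac t{2U}-1 .
$$

*Proof.* For each rule we will call certain rounds *spoiled*. Let $D=\sum_{u\text{ spoiled}}\ln(1+1/u)$, summed over the entire run. Let $G_t$ be the number of unspoiled rounds before $t$. Since $\ln(1+1/u)$ decreases in $u$,
$$
D\ge\sum_{u=G_t+1}^{t-1}\ln(1+1/u)=\ln\frac t{G_t+1}.
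$$
Hence
$$
G_t\ge te^{-D}-1.\tag{5}
$$

*Rule A.* Call $u$ spoiled if $\bar\mu_u\not\ge\mu$. Unspoiled rounds have $\pi_u=1$. By (5) we may take $U=e^D$, provided we show $\mathbb E\,e^{qD}\le2$.

Call a finite, possibly empty, sequence of blocks $\omega_1,\dots,\omega_k$ a *chain* if every $Y_{\omega_l}$ is positive and each $\omega_l$ is completed before the round in which $\omega_{l+1}$ opens. Define
$$
M=\sum_{\text{chains}}\exp\Big(\frac1q\sum_lY_{\omega_l}\Big).
$$

We first show $e^{qD}\le M$. A spoiled round $u$ has a *witness* $\omega=(i,j_{i,u})$ with $Y_\omega>z_{i,u}$. The witness is completed before round $u$, and
$$
\sum_{u'=\sigma_\omega}^u\ln(1+1/u')=\ln\frac{u+1}{\sigma_\omega}<\frac{Y_\omega}{q^2}.
$$
Fix a horizon. Take the last spoiled round $u$ within it, and a witness $\omega$ of $u$. Next take the last spoiled round before $\sigma_\omega$ and a witness of that round, and continue backwards. The intervals $[\sigma_\omega,u]$ so obtained cover all spoiled rounds within the horizon. Their witnesses, read in order of time, form a chain. So the part of $D$ within the horizon is at most $q^{-1}\ln M$. Letting the horizon grow gives $e^{qD}\le M$.

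It remains to bound $\mathbb E M$. For $\omega=(i,j)$ with $j\ge1$, integrating Fact 1 gives
$$
\mathbb E\big[e^{Y_\omega/q}\,\mathbb I\{Y_\omega>0\}\mid\mathcal F_{\sigma_\omega-1}\big]\le2e^{-a-j}\Big(1+\int_0^\infty\frac{e^{-\rho x}}q\,dx\Big)=\frac{2e^{-a-j}}\rho=:\psi_\omega .
$$
Also $\sum_\omega\psi_\omega\le(4m/\varepsilon)(4m)^{-6/\varepsilon}\le1/2$.

Now fix a sequence $\omega_1,\dots,\omega_k$. Consider the event that $\omega_1,\dots,\omega_{k-1}$ form a chain completed before $\omega_k$ opens. This event, and on it the excesses of those blocks, are determined by $\mathcal F_{\sigma_{\omega_k}-1}$. By conditioning and induction on $k$, the expected contribution of the sequence to $M$ is at most $\prod_l\psi_{\omega_l}$. Therefore $\mathbb EM\le\sum_{k\ge0}2^{-k}=2$. No independence between arms was used.

*Rule B.* In this part, define $Y_{i,j}$ from the array $(X_{i,l})$ whether or not the block is completed. Put
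$$
k_{i,j}=\lceil Y_{i,j}/a\rceil,\qquad Z=\sum_{i,j}k_{i,j}.
$$
The variables $k_{i,j}$ are independent, and $k_{i,0}=0$. The Chernoff–Hoeffding bound gives $\Pr[k_{i,j}\ge l]\le2e^{-j-al}$ for $l\ge1$.

Call $u$ spoiled if the *correct guess* $g=(k_{i,j_{i,u}})_i$ violates (3) in round $u$. This guess and this event are determined by $\mathcal F_{u-1}$. In an unspoiled round, drawing the correct guess makes $\bar\mu_u\ge\mu$. Hence in such a round
$$
\pi_u\ge\Big(1-\frac1{2m}\Big)^m(2m)^{-Z}\ge\frac12(2m)^{-Z}.
$$
By (5) we may take $U=(2m)^Ze^D$.

An outcome observed in round $u'$ contributes at most $\sum_{u>u'}(u'/u)^\gamma/u\le1/\gamma$ to $\sum_uN_{i,u}/u$. Therefore
$$
D\le\sum_{u\text{ spoiled}}\frac1u\le\frac\gamma{q^4}\sum_{i,j}\frac{a\,k_{i,j}}{b_j}\sum_{u:\,j_{i,u}=j}\frac{N_{i,u}}u\le\frac a{q^4}\sum_{i,j}k_{i,j}\frac{b_{j+1}}{b_j}\le\frac{aZ}{q^2}.
$$
So $U^q\le\Lambda^Z$ with $\Lambda=(2m)^qe^{a/q}$. Since $\rho a\ge3\ln(4m)$, we have $\Lambda e^{-a}\le4m^2(4m)^{-3}=1/(16m)$. Independence now gives
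$$
\mathbb E\Lambda^Z\le\prod_i\prod_{j\ge1}\Big(1+2e^{-j}\sum_{l\ge1}(16m)^{-l}\Big)\le\prod_i\prod_{j\ge1}\Big(1+\frac{e^{-j}}{4m}\Big)\le2.\qquad∎
$$

An optimistic round in which the oracle succeeds either produces a good certificate or explores poorly estimated arms. The second outcome cannot happen often, which gives the next lemma.

**Lemma 3 (Quality of the incumbent).** *For every $h>0$,*
$$
\sum_{t\ge1}\Pr\big[\mathcal N_t,\ \theta_t<\alpha\,\mathrm{opt}_\mu-h\big]\le C\,Q(h).
$$

*Proof.* Call round $u$ a *hit* if $\bar\mu_u\ge\mu$ and the oracle succeeds. Given $\mathcal F_{u-1}$, a hit has probability at least $\beta\pi_u$.

Fix $t$, and suppose that $\mathcal N_t$ holds and $\theta_t<\alpha\,\mathrm{opt}_\mu-h$. Let $u\in[t^\rho,t)$ be a hit. By monotonicity, $r_{\bar\mu_u}(A_u)\ge\alpha\,\mathrm{opt}_\mu$. If the algorithm falls back in round $u$, Lemma 1(i) gives
$$
r_{\bar\mu_u}(H_u)\ge r_\mu(H_u)\ge\theta_u>r_{\bar\mu_u}(A_u).
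$$
So $r_{\bar\mu_u}(S_u)\ge\alpha\,\mathrm{opt}_\mu$ whether or not it falls back. On the other hand,
$$
r_{\underline\mu_u}(S_u)=v_u\le\theta_t<\alpha\,\mathrm{opt}_\mu-h .
$$
One of these two rewards thus differs from $r_\mu(S_u)$ by more than $h/2$. By Definition 6 and Lemma 1(ii), $L_t\sum_ip_i^{S_u}/b_{j_{i,u}}>\delta(h)^2$. It follows that
$$
\#\{\text{hits in }[t^\rho,t)\}\le\frac{L_t}{\delta(h)^2}\sum_i\sum_{u<t}\frac{p_i^{S_u}}{b_{j_{i,u}}}.\tag{6}
$$

For each $i$ we have $\sum_{u<t}\mathbb I\{i\in\tau_u\}/b_{j_{i,u}}\le q^2(1+\log_qt)$. Apply Fact 2 to each arm, with $\mathcal H_u=\mathcal G_u$ and $x=\ln(mt^2)$. Outside an event of probability $t^{-2}$, the double sum in (6) is at most $Cm\ln(4mt)$.

Apply Fact 2 also to the indicators of hits, with $\mathcal H_u=\mathcal F_{u-1}$ and $x=2\ln t$. By Lemma 2, outside a further event of probability $t^{-2}$,
$$
\beta\Big(\frac t{2U}-1-t^\rho\Big)\le2\,\#\{\text{hits in }[t^\rho,t)\}+4\ln t .
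$$

Write $W=W(h)\ge m$. Combining these estimates gives $t\le CU\big(t^\rho+W\ln^2(4mt)\big)$. If the first term in the bracket is the larger, then $t\le CU^q$, because $1-\rho=1/q$. Otherwise
$$
t\le CUW\ln^2(4UW)\le CU^qW\ln^2(4W).
$$
In both cases $t\le CU^qQ(h)$. The sum in the lemma is therefore at most $C\,Q(h)\,\mathbb EU^q+\sum_t2/t^2$, which is at most $C\,Q(h)$. ∎

We now bound what the boosts cost. Fix an integer $J\ge1$, call arm $i$ *young* in round $t$ if $j_{i,t}<J$, and define
$$
x_{i,t}=\mathbb I\{j_{i,t}<J\}\,\min\Big\{\sqrt2,\ \sqrt{z_{i,t}/b_{j_{i,t}}}\Big\}.
$$

**Lemma 4 (Cost of the boosts).** *Under Rule A,*
$$
\mathbb E\sum_{t\le n}\|x_t\|_{S_t,2}^2\le2q^4\,\Gamma\ln(n+1).
$$
*Under Rule B,*
$$
\mathbb E\sum_{t\le n}\|x_t\|_{S_t,1}^2\le q^5\,\Gamma\ln n+CK\Gamma J^2 .
$$

*Proof. Rule A.* Fix $i$ and let $\sigma'_j=\min\{\sigma_{i,j},n+1\}$. If $t\le n$ and $j_{i,t}=j$, then $\sigma_{i,j}=\sigma_j'$ and $t+1\le\sigma'_{j+2}$. Hence
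$$
\sum_{t\le n}\mathbb I\{i\in\tau_t\}\,x_{i,t}^2\le q^4\sum_{j\ge0}\ln\frac{\sigma'_{j+2}}{\sigma'_j}\le2q^4\ln(n+1).
$$
Multiply by $c_i$, sum over $i$, and use (2).

*Rule B.* By (3) and $x_{i,t}^2\le2$,
$$
\sum_{i\in\tilde S_t}(1+N_{i,t})\,x_{i,t}^2\le2K+\frac{q^4}\gamma=\frac{\varepsilon+q^4}\gamma\le\frac{q^5}\gamma .
$$
Cauchy–Schwarz then gives
$$
\|x_t\|_{S_t,1}^2\le\frac{q^5}\gamma\sum_i\frac{c_i\,p_i^{S_t}\,\mathbb I\{j_{i,t}<J\}}{1+N_{i,t}}.\tag{7}
$$

Let $t_1<\dots<t_k$ be the rounds up to $n$ that contribute to one of the first $J$ blocks of arm $i$. Put $\Phi_l=t_1^\gamma+\dots+t_l^\gamma$ and $\Phi_0=0$. Then $1+N_{i,t_l}=\Phi_l/t_l^\gamma$, so
$$
\sum_{l=1}^k\frac1{1+N_{i,t_l}}=\sum_{l=1}^k\frac{\Phi_l-\Phi_{l-1}}{\Phi_l}\le1+\ln\frac{\Phi_k}{\Phi_1}\le1+\ln b_J+\gamma\ln\frac{t_k}{t_1}.
$$
The blocks of one arm occupy disjoint time intervals. The total over its first $J$ blocks is thus at most $CJ^2+\gamma\ln n$. Sum (7) over $t$, apply (2), and use $1/\gamma=2K/\varepsilon$. ∎

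*Proof of Theorem 1.* Let $(s,\kappa)=(2,1)$ in part (a) and $(s,\kappa)=(1,K)$ in part (b). Write $\|\cdot\|_t=\|\cdot\|_{S_t,s}$. In both parts,
$$
\|y\|_t^2\le\kappa\sum_ic_i\,p_i^{S_t}y_i^2.\tag{8}
$$
Let $J$ be the least positive integer with $b_J\ge\kappa\Gamma L_n/(\rho^2\Delta_{\min})$. Then $a+J\le C\lambda_n$. Write $\Delta_t=\Delta_{S_t}$. We divide the rounds with $\Delta_t>0$ into three cases.

*Case 1: $\mathcal N_t$ fails.* By Lemma 1, these rounds cost at most $4\Delta_{\max}\le4R_\eta$ in expectation.

*Case 2: $\mathcal N_t$ holds and $\theta_t<\alpha\,\mathrm{opt}_\mu-\eta\Delta_t$.* In such a round,
$$
\Delta_t\le\int_0^{\Delta_{\max}}\mathbb I\big\{\mathcal N_t,\ \theta_t<\alpha\,\mathrm{opt}_\mu-\eta\max\{x,\Delta_{\min}\}\big\}\,dx,
$$
because the indicator equals $1$ for $x\le\Delta_t$. By Lemma 3, these rounds cost at most $CR_\eta$ in expectation.

*Case 3: $\mathcal N_t$ holds and $\theta_t\ge\alpha\,\mathrm{opt}_\mu-\eta\Delta_t$.* By Lemma 1(i),
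$$
r_\mu(H_t)\ge\theta_t\ge r_\mu(S_t)+(1-\eta)\Delta_t>r_\mu(S_t).
$$
So the algorithm did not fall back, and $r_{\bar\mu_t}(S_t)\ge\theta_t$.

Put $y_i=d(\mu_i,\bar\mu_{i,t})$, and let $\nu$ be the coordinatewise maximum of $\mu$ and $\bar\mu_t$. By monotonicity, $\nu$ satisfies the premise of Definition 5. Since $d(\mu_i,\nu_i)\le y_i$, we get $\|y\|_t\ge\sqrt{\Delta_t}$.

By (8), Lemma 1(ii) and the choice of $J$, the part of $y$ on arms that are not young has norm at most $\rho\sqrt{\Delta_{\min}}$. The part on young arms therefore has norm at least $(1-\rho)\sqrt{\Delta_t}=\sqrt{\Delta_t}/q$.

On young arms, the triangle inequality and $d\le\sqrt2$ give $y_i\le x_{i,t}+w_{i,t}$, where
$$
w_{i,t}=\mathbb I\{j<J\}\sqrt{2(\xi_{i,j}+a+j)/b_j},\qquad j=j_{i,t}.
$$
Consequently
$$
\Delta_t\le q^2\big(\|x_t\|_t+\|w_t\|_t\big)^2\le q^3\|x_t\|_t^2+\frac{q^3}\varepsilon\|w_t\|_t^2.\tag{9}
$$

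Fact 1 gives $\mathbb E\,\xi_{i,j}\le2$. By (8) and (2),
$$
\mathbb E\sum_{t\le n}\|w_t\|_t^2\le2q^2\kappa\sum_ic_i\sum_{j<J}(2+a+j)\le C\kappa\Gamma\lambda_n^2 .
$$
The right side of (9) is nonnegative in every round, so we may sum it over all $t\le n$. By Lemma 4, Case 3 costs at most $2q^7\Gamma\ln n+C\Gamma\lambda_n^2$ under Rule A, and at most $q^8\Gamma\ln n+CK\Gamma\lambda_n^2$ under Rule B. Adding the three cases proves the theorem. ∎

#### 3.1.2 Proof of Theorem 2

We exhibit admissible prices, taking $c_i=0$ when $\mathcal S_i=\emptyset$. Fix a bad $S$ and a vector $\nu\ge\mu$ with $r_\nu(S)-r_\mu(S)\ge h$, where $h=(1-\eta)\Delta_S$. Put $y_i=d(\mu_i,\nu_i)\ge\sqrt2(\nu_i-\mu_i)$. Since the $\ell_1$ norm dominates the $\ell_2$ norm, every $(2,\eta)$-admissible vector is also $(1,\eta)$-admissible.

*Bounded smoothness.* Some $i\in\tilde S$ has $y_i^2\ge2f^{-1}(h)^2$. Hence the prices
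$$
c_i=\max_{S\in\mathcal S_i}\frac{\Delta_S}{2p_i^S\,f^{-1}((1-\eta)\Delta_S)^2}
$$
are $(2,\eta)$-admissible.

*TPM.* We have $h\le(B/\sqrt2)\sum_ip_i^Sy_i$, so
$$
\Delta_S\le\frac{B^2}{2(1-\eta)^2\Delta_S}\Big(\sum_ip_i^Sy_i\Big)^2\le\frac{KB^2}{2(1-\eta)^2\Delta_S}\sum_ip_i^Sy_i^2 .
$$
By the first inequality, $c_i=\max_{S\in\mathcal S_i}p_i^SB^2/(2(1-\eta)^2\Delta_S)$ is $(1,\eta)$-admissible. By the second, $c_i=KB^2/(2(1-\eta)^2\Delta^i_{\min})$ is $(2,\eta)$-admissible.

*TPVM.* The last two terms in the definition of $d$ give $\nu_i-\mu_i\le2\sqrt{\mu_i}\,y_i+y_i^2$ and $\nu_i-\mu_i\le2\sqrt{1-\mu_i}\,y_i$. Using the first when $\mu_i\le1/2$ and the second otherwise,
$$
\nu_i-\mu_i\le\sqrt{8\mu_i(1-\mu_i)}\,y_i+y_i^2 .
$$
Split $\nu-\mu=\zeta+\zeta'$ accordingly, and put $P=\sum_ip_i^Sy_i^2$. Then
$$
h\le B_v\sqrt{8P}+B_1P\le\frac h2+\Big(\frac{4B_v^2}h+B_1\Big)P .
$$
So $h\le(8B_v^2/h+2B_1)P$, and $c_i=(8B_v^2/\Delta^i_{\min}+2B_1)/(1-\eta)^2$ is $(2,\eta)$-admissible.

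To obtain the table, insert these prices in Theorem 1, divide by $\ln n$, let $n\to\infty$, and then let $\eta\to0$.

For (4), take $\eta=\rho$ and the $(1,\eta)$-admissible TPM prices. Then $\Gamma\le q^2\sum_iB^2/(2\Delta^i_{\min})$. The TPM choice of $\delta$ gives $W(\rho x)\le C(m/\beta)(1+KB^2/x^2)$. Substituting these into Theorem 1(b) and integrating gives (4). ∎

### 3.2 Discussions

**Comparing to the CUCB bound.** The function $\ell_n(\cdot,p_i)$ is nonincreasing. So for each $S\in\mathcal S_i$, the $i$-th term of (1) is at least
$$
\ell_n(\Delta_S,p_i)\,\Delta_S\ge\frac{6\,\Delta_S\ln n}{p_i^S\,f^{-1}(\Delta_S)^2}.
$$
The first entry for Rule A in Theorem 2 is therefore at most one sixth of the coefficient in (1).

The ratio can be unbounded, because each gap is paired with its own triggering probability. Let $f(x)=x$ and $\Delta<1/2$. Suppose arm $i$ has two bad super arms, with $(\Delta_S,p_i^S)$ equal to $(\Delta,1)$ and $(1/2,\Delta)$. Its coefficient is at least $12/\Delta^2$ in (1), and is $2/\Delta$ in Theorem 2.

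These comparisons concern the coefficient of $\ln n$. Our additive terms are larger than those of [3], and $C$ grows as $\varepsilon\to0$. Earlier bounds can therefore be smaller at short horizons.

**Optimality of the coefficients.** Take $m/K$ disjoint super arms of $K$ Bernoulli arms each, with reward equal to the sum of the outcomes. Then $B=1$. Give the arms of one super arm mean $1/2$, and all other arms mean $1/2-\Delta/K$. Each super arm acts as one classical arm from a one-parameter family.

The Lai–Robbins bound [13] applies to every algorithm whose regret is $o(n^x)$ for all $x>0$ throughout the family. It says that $\liminf Reg(n)/\ln n$ is at least the sum, over suboptimal classical arms, of the gap divided by the relative entropy to the optimal arm. For independent base arms this sum is
$$
\Big(\frac mK-1\Big)\frac{\Delta}{K\,\mathrm{kl}(\frac12-\frac\Delta K,\frac12)}=\big(1-O(\Delta^2/K^2)\big)\,\frac{m-K}{2\Delta}.
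$$
The TPM entry for Rule B equals $(m-K)/(2\Delta)$. Its constant $1/2$ therefore cannot be lowered, for any $K$.

If instead the arms of each super arm are copies of one variable, the lower bound is $K$ times larger. This is the construction of [12]. As $\Delta\to0$, the TPM entry for Rule A is within a factor $2$ of that bound. The TPVM entry, with $B_v=\sqrt K/2$, is within a factor $8$.

**Approximate evaluation.** Let $\alpha'\in(0,1]$. Suppose that in round $u$ an evaluation of a reward $r$ returns a number in $[\alpha'r,r]$, except with probability at most $u^{-3/\rho^2}$. Then both theorems hold with gaps measured against $\alpha\alpha'^2\,\mathrm{opt}_\mu$.

To see this, add to $\mathcal N_t$ the requirement that all evaluations in rounds $t^{\rho^2}\le u\le t$ are accurate. This adds at most $2/t^2$ to its failure probability. Lemma 1(i) and Case 3 use only that reported values do not exceed true ones. In Lemma 3, a hit now gives $r_{\bar\mu_u}(S_u)\ge\alpha\alpha'\,\mathrm{opt}_\mu$, while $r_{\underline\mu_u}(S_u)\le v_u/\alpha'<\alpha\alpha'\,\mathrm{opt}_\mu-h$. The two rewards still differ by more than $h$, and the rest of the proof is unchanged.

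## 4 Applications

We return to the three applications of [3]. Our coefficients below omit the factor $(1+\varepsilon)^8$.

### 4.1 Probabilistic maximum coverage bandit

The arms are the edges $E$ of a bipartite graph between pages and users, with independent Bernoulli outcomes. A set $S$ of pages earns
$$
r_\nu(S)=\sum_v\Big(1-\prod_{u\in S:\,(u,v)\in E}(1-\nu_{uv})\Big).
$$
This is easy to evaluate. Its partial derivatives lie in $[0,1]$ and vanish on unplayed edges, so TPM holds with $B=1$. With the greedy $(1-1/e,1)$-approximation oracle, Rule B has coefficient $\sum_{i\in E}1/(2\Delta^i_{\min})$. In place of our $1/2$, the bound of [3] has $12|E|^2$, and that of [20] has a factor of order $K$.

### 4.2 Combinatorial bandits with linear rewards

For linear rewards with weights in $[0,w_{\max}]$, TPM holds with $B=w_{\max}$. With independent arms, Rule B has coefficient $\sum_iw_{\max}^2/(2\Delta^i_{\min})$ and solves one linear optimization problem per round. This removes the factor $\log K$ from the bounds for ESCB and for Thompson sampling [14, 17, 23], and it allows the optimization to be approximate. By (4), the remaining term is of order $mKw_{\max}^2/\Delta_{\min}+m\Delta_{\max}$ for constant $\beta$, up to a squared logarithm in which $n$ enters only through $\ln\ln n$.

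### 4.3 Application to social influence maximization

In the independent cascade model on $G=(V,E)$, the arms are the edges, and they are independent. TPM holds with $B$ equal to the largest number of nodes reachable from one node [20, Lemma 2], so $B\le|V|$.

The spread of a nonempty seed set lies in $[1,|V|]$. For fixed $\alpha'<1$, a Chernoff bound shows that $O(|V|\ln t)$ simulated cascades provide the approximate evaluation of Section 3.2 in round $t$. With the greedy oracle of [11], Rule B therefore competes in polynomial time with any fixed fraction of the optimum below $1-1/e$. Its coefficient is
$$
\sum_{i\in E}\max_{S\in\mathcal S_i}\frac{p_i^S\,B^2}{2\Delta_S}\le\sum_{i\in E}\frac{|V|^2}{2\Delta^i_{\min}}.
$$
The corresponding term for edge $i$ is $24|V|^2|E|^2/(p_i\Delta^i_{\min})$ in [3] and $576KB^2/\Delta^i_{\min}$ in [20], where $K$ can equal $|E|$. In our bound the triggering probability is in the numerator, so rarely reached edges cost less.

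## 5 Conclusion

Keeping a certified incumbent lets a CMAB algorithm ration its optimism. This lowers the leading term of the CUCB bound under its original assumptions on arms and rewards, and removes the factor $\log K$ from later refinements. For independent arms under TPM, it attains the worst-case coefficient of the classical MAB problem, despite nonlinear rewards, probabilistic triggering and approximate optimization.

Three questions remain. We do not know whether the same bounds are possible without evaluating the reward function. We do not know whether the factor $2$ in Theorem 1(a) is necessary. It would also be useful to have a single rule that adapts to unknown dependence between the arms.
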